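# Matrix Reconstruction for Competitive Recommendations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Drineas, Kerenidis and Raghavan obtain competitive recommendations by reconstructing a preference matrix from a few of its rows and columns. We give a short, self-contained proof of their reconstruction theorem, for arbitrary real matrices and with exactly the stated constants. One identity splits the squared error into three terms, which match the three terms of the bound. To estimate them we need only the defining property of the top singular vectors, the additivity of variance, and one application of the Cauchy–Schwarz inequality. No matrix perturbation theory is used.

## 1. INTRODUCTION

Suppose that the utilities of $m$ users for $n$ products form a matrix $A$, of which we may inspect only $r$ random rows and $c$ random columns. Drineas, Kerenidis and Raghavan [8] showed that an approximation to $A$ in the Frobenius norm is enough to make good recommendations to most users. To find one, they collect the rescaled columns in a matrix $C$ and the rescaled rows in a matrix $\tilde A$. Their output is $P\tilde A$, where $P$ projects onto the top $k$ left singular vectors of $C$.

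Their main theorem [8, Theorem 1] says that the expected squared error exceeds that of the best rank $k$ approximation $A_k$ by at most

$$\left(\sqrt{\frac{k}{\beta c}}+\frac{k}{\alpha r}\right)\|A\|_F^2 .$$

Here $\alpha$ and $\beta$ measure how well the sampling probabilities follow the squared lengths of the rows and columns. This paper gives a simpler proof of that theorem.

### 1.1 Prior theoretical work

The proof in [8] treats the column error $\|A-PA\|_F^2$ and the row error $\|P\tilde A-PA\|_F^2$ separately. The row error takes two lemmas, a trace identity and an entrywise expansion into a fourfold sum. The column error is the harder part. Its bound is quoted from Drineas *et al.* [4], who build on the length-squared sampling of Frieze, Kannan and Vempala [9].

The standard proof of the column bound is given by Drineas, Kannan and Mahoney [6] and in Mahoney's notes [10], and its conclusion is still the tool quoted in recent work [1, Lemma 10]. It shows that every sample satisfies

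$$\|A-PA\|_F^2\le \|A-A_k\|_F^2+2\sqrt k\,\|CC^T-AA^T\|_F. \tag{1}$$

To do so, it compares $\|PA\|_F^2$ with the singular values of $C$, and then compares these with the singular values of $A$ through the Hoffman–Wielandt inequality. The variance bound for sampled matrix products [5] then gives $2\sqrt{k/(\beta c)}$, twice the term stated in [8]. The idea of using that variance bound for the rows as well appears in the analysis of the CUR decomposition [7].

The work closest to ours is in the statistics of principal component analysis. There $P$ is viewed as the minimizer of an empirical risk, as in Blanchard, Bousquet and Zwald [2]. In this way Reiß and Wahl [12, Proposition 2.2] obtain (1) with $\sqrt{2k}$ in place of $2\sqrt k$, by bounding the distance between $P$ and the optimal projection. In proving a different bound, for sub-Gaussian data, they use the fact that the sampling error at the optimal projection has mean zero [12, proof of Proposition 2.5]. We borrow that observation. The Cauchy–Schwarz estimate for the sampling error at an arbitrary projection is also known; see [2], [3, Lemma 3.3] and [11, Claim 4].

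### 1.2 Our main result

We prove the theorem of [8] in full, without invoking any of the results above. The individual tools are not new. Our contribution is to arrange them around a single identity, equation (4) below, whose three terms can each be bounded in a line or two.

The Hoffman–Wielandt inequality, the intermediate bound (1) and the entrywise expansion all disappear. Nor do we estimate the distance between two subspaces. The shorter argument also reaches the constant stated in [8], which the routes through (1) miss by a factor of $2$ or $\sqrt2$. Section 4 shows that (1) cannot be tightened to remove this loss.

## 2. PRELIMINARIES

### 2.1 Projections and singular value decompositions

We write $M_{(i)}$ for row $i$ of a matrix $M$, $M^{(j)}$ for column $j$, and $|x|$ for Euclidean length. The Frobenius norm comes from the inner product $\langle M,N\rangle=\mathrm{Tr}(M^TN)$, and $\|xy^T\|_F=|x||y|$. An orthogonal projection $Q$ of rank $k$ has $Q^TQ=Q$ and trace $k$, so

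$$\|Q\|_F^2=k,\qquad \|QM\|_F^2=\langle Q,MM^T\rangle. \tag{2}$$

Let $M$ have orthonormal left singular vectors $u_1,\dots,u_m$ and singular values $\sigma_1(M)\ge\dots\ge\sigma_m(M)\ge0$. The defining property of the top $k$ singular vectors is that every such $Q$ satisfies

$$\|QM\|_F^2\le\sum_{t=1}^k\sigma_t(M)^2,\quad\text{with equality for } Q=\sum_{t=1}^k u_tu_t^T. \tag{3}$$

Indeed, $\|QM\|_F^2=\sum_t\sigma_t(M)^2|Qu_t|^2$, and the weights $|Qu_t|^2$ lie in $[0,1]$ and add up to $k$.

### 2.2 Sampling rows and columns

Let $A$ be any nonzero real $m\times n$ matrix, and let $k\le m$, $r$ and $c$ be positive integers. Let $p$ and $q$ be probability vectors such that, for some $\alpha,\beta\in(0,1]$ and all $i,j$,

$$p_i\ge\alpha\,\frac{|A_{(i)}|^2}{\|A\|_F^2},\qquad q_j\ge\beta\,\frac{|A^{(j)}|^2}{\|A\|_F^2}.$$

A row or column of probability zero is itself zero and is never picked. We omit such indices from all sums.

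The column indices $j_1,\dots,j_c$ are independent draws from $q$. The rows are sampled independently of the columns, in either of two ways:

- **(a)** make $r$ independent draws $i_1,\dots,i_r$ from $p$;
- **(b)** pick each row $i$ with probability $rp_i\le1$, these events being pairwise independent.

The description of the input in [8] suggests (a), while the calculation there uses (b). Our proof covers both. In each case the number $N_i$ of times that row $i$ is picked has mean $rp_i$.

## 3. RECONSTRUCTING $A$ FROM SAMPLES

In the algorithm of [8], the columns choose a subspace and the rows estimate the projection of $A$ onto it.

**Input:** The rows and columns sampled in Section 2.2, with their probabilities.

**Output:** An approximation to $A$ of rank at most $k$.

**The algorithm:**

1. Let $C$ have columns $A^{(j_t)}/\sqrt{cq_{j_t}}$, $t=1,\dots,c$. Let $\tilde U_k$ consist of its top $k$ left singular vectors, with ties broken in any way that does not depend on the row sample.
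2. Let $\tilde A$ have rows $\tilde A_{(i)}=N_iA_{(i)}/(rp_i)$, where rows that were not picked are zero.
3. Return $\tilde U_k\tilde U_k^T\tilde A$.

The scalings are chosen so that $E(CC^T)=AA^T$ and $E(\tilde A)=A$.

**THEOREM 1** (Drineas, Kerenidis and Raghavan). *If $A$ has rank $\rho$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$E\,\|A-\tilde U_k\tilde U_k^T\tilde A\|_F^2\le\sum_{t=k+1}^{\rho}\sigma_t^2+\left(\sqrt{\frac{k}{\beta c}}+\frac{k}{\alpha r}\right)\|A\|_F^2 .$$

**Proof:** Scale $A$ so that $\|A\|_F=1$, and put $P=\tilde U_k\tilde U_k^T$. The columns of $A-PA$ are orthogonal to the range of $P$, so Pythagoras' theorem gives

$$\|A-P\tilde A\|_F^2=1-\|PA\|_F^2+\|P\tilde A-PA\|_F^2 .$$

Adding and subtracting $\|PC\|_F^2$ and using (2), we get

$$\|A-P\tilde A\|_F^2=\big(1-\|PC\|_F^2\big)+\langle P,\,CC^T-AA^T\rangle+\|P\tilde A-PA\|_F^2 . \tag{4}$$

We bound the three expectations in turn. For the last two we use the additivity of variance, in the following form.

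**LEMMA 1.** *If $Y=\sum_t Z_t$ is a sum of pairwise independent random matrices, then $E\|Y-EY\|_F^2\le\sum_t E\|Z_t\|_F^2$.*

**Proof:** The cross terms $E\langle Z_s-EZ_s,\,Z_t-EZ_t\rangle$ with $s\ne t$ vanish. Hence the left side equals $\sum_t\big(E\|Z_t\|_F^2-\|EZ_t\|_F^2\big)$. □

*The first term.* Let $Q$ be a fixed projection onto the top $k$ left singular vectors of $A$. By (3), $\|PC\|_F^2\ge\|QC\|_F^2=\langle Q,CC^T\rangle$. Since $Q$ is not random,

$$E\big(1-\|PC\|_F^2\big)\le1-\langle Q,AA^T\rangle=\sum_{t=k+1}^{\rho}\sigma_t^2 . \tag{5}$$

*The second term.* The matrix $CC^T$ is the sum of the $c$ independent matrices $A^{(j_t)}(A^{(j_t)})^T/(cq_{j_t})$. By Lemma 1,

$$E\|CC^T-AA^T\|_F^2\le\sum_j\frac{|A^{(j)}|^4}{cq_j}\le\sum_j\frac{|A^{(j)}|^2}{\beta c}=\frac1{\beta c}.$$

The Cauchy–Schwarz inequality, which holds however $P$ depends on $C$, now gives

$$E\langle P,\,CC^T-AA^T\rangle\le\sqrt{E\|P\|_F^2\cdot E\|CC^T-AA^T\|_F^2}\le\sqrt{\frac{k}{\beta c}} . \tag{6}$$

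*The third term.* Condition on $P$, which is independent of the row sample. Then $P\tilde A$ has mean $PA$, and each pick of row $i$ contributes $P^{(i)}A_{(i)}/(rp_i)$ to it. Apply Lemma 1, with one summand per draw in case (a) and one per row in case (b). In both cases,

$$E\big(\|P\tilde A-PA\|_F^2\;\big|\;P\big)\le\sum_i\frac{|P^{(i)}|^2\,|A_{(i)}|^2}{rp_i}\le\frac{\|P\|_F^2}{\alpha r}=\frac{k}{\alpha r}. \tag{7}$$

Taking expectations in (4) and inserting (5), (6) and (7) proves the theorem. □

We add two comments on the row sample. Neither is needed for the proof above.

First, the case emphasized in [8] has rows of unit length and $p_i=1/m$. Here one may prefer to draw $r$ *distinct* rows uniformly at random, and the theorem still holds. Fix $P$, and let $x_i$ be the contribution of a draw of row $i$ to $P\tilde A$, minus the mean contribution of a draw. Since $\sum_ix_i=0$, for $s\ne t$ we have

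$$E\langle x_{i_s},x_{i_t}\rangle=-\frac{\sum_i\|x_i\|_F^2}{m(m-1)}\le0 .$$

The cross terms in Lemma 1 are therefore nonpositive, and (7) remains valid.

Second, the formula for $\tilde A$ in [8] does not mention repeated rows. In case (a) they must be counted with multiplicity, both for the identity $E(\tilde A)=A$ asserted there and for the theorem itself. To see this, let $A$ be the all-ones $m\times m$ matrix, with $k=1$, $r=c=m$ and uniform probabilities. If repeats are discarded and $D$ distinct rows are drawn, the output is $(D/m)A$. Its expected relative squared error is at least $(1-ED/m)^2=(1-1/m)^{2m}$. This tends to $e^{-2}$, while the bound $m^{-1/2}+m^{-1}$ tends to zero.

## 4. CONCLUSIONS AND OPEN PROBLEMS

The saving comes from step (5). A bound such as (1), which holds for every sample, must pay for the sampling error at both $P$ and $Q$. In expectation the error at $Q$ costs nothing, so there is no need to estimate it.

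The loss in (1) is unavoidable. Take $k=1$, $c=2$, $A=\mathrm{diag}(\sqrt a,\sqrt b)$ and $q=(a,b)$, where $a>b>0$ and $a+b=1$. If each column is drawn once, then $CC^T=I/2$, and $P$ may project onto the second coordinate. In that case

$$\|A-PA\|_F^2-\|A-A_1\|_F^2=a-b=\sqrt2\,\|CC^T-AA^T\|_F .$$

Thus (1) is false with the coefficient $\sqrt k$ that would lead to Theorem 1.

The constant in the row term is best possible. For $A=I_m$ with uniform probabilities, the column error is exactly the optimal value $m-k$. In case (a) each diagonal entry of $\tilde A$ has variance $(m-1)/r$, so the expected row error is $(1-1/m)(k/r)\|A\|_F^2$, however large $c$ is. We do not know the best constant in front of the column term $\sqrt{k/(\beta c)}$.
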